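# Scalable Hands-off Control with Independent Triggers: An Exact Criterion for Nondegenerate Linear Networks of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Set-based hands-off control is studied for linear networks in which each actuator switches on only when its own node leaves a prescribed region. We consider nondegenerate, bidirectionally coupled networks with bounded local data and subexponential growth. For sufficiently small noise, bounds on states, commands and activation times that are independent of the network's size can be achieved if and only if a linear program, posed on the plant's light cone, is uniformly feasible. Necessity holds for all causal controllers, including centralized nonlinear ones. Sufficiency is constructive, and uses a common clock and communication within a fixed radius. On homogeneous lattices, the criterion reduces to an explicit rank and eigenvalue test.

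**Index Terms**—distributed control, hands-off control, local triggering, scalability

## I. Introduction

Hands-off control, as formulated in [1], keeps a command at zero for as much time as possible. Sperilă, Olaru and Drobot [2] gave the idea a spatial form. Their plant is left to itself, or to a human driver, while its state lies in a prescribed region. A controller takes over only to return the state to a smaller inner set. Their design has one switch for the whole plant, and they close by raising the possibility of a distributed version with independently triggered sub-controllers.

This paper asks when independent triggers permit guarantees that do not deteriorate as the network grows. An actuator is now unavailable until a disturbance has physically reached its node, however early the controller learns about it. The response to a disturbance is therefore confined to the plant's *light cone*, which widens by one edge per time step.

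We show that this is the only obstruction for nondegenerate networks with bounded local data and subexponential growth. If any causal controller achieves size-independent bounds, then a convex condition on the light cone holds. If this condition holds and the noise is small enough, then a distributed controller achieves the three guarantees of [2] at every node: bounded states and commands, bounded activation times, and a state inside the region whenever the actuator is off. The drivers may be bounded by any given constant, and no constant depends on the network's size. For localizable networks, the growth assumption can be dropped and the criterion involves only sums over shortest paths.

Distributed event-triggered control [3], [4] uses local thresholds to schedule transmissions, while the actuators remain available. The distributed hands-off scheme of [5] concerns sparsity in time. Localized synthesis [6] yields size-independent controllers (see [7] for recent bounds), but may use actuators that a disturbance has not reached. Cone-shaped constraints appear in [8] as communication restrictions imposed on linear controllers, and the scaling limits of [9] concern local feedback. Here the cone is created by the triggers, and the limits persist under unrestricted information.

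Section II states the problem. Section III gives the criterion and the controller, Section IV computes exact thresholds, and Section V concludes. The longer proofs are collected in the appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, $\mathcal B_\rho$ for the closed ball of radius $\rho$ about the origin, and $\ominus$ for the Pontryagin difference. The set $\mathbb N$ contains $0$.

Vectors and matrices are partitioned according to the nodes of a graph, whose distance is $\ell(i,j)$. A matrix $M$ has *range* $r$ if $M_{ij}=0$ whenever $\ell(i,j)>r$. For $g\ge1$, let $\|M\|_g$ be the norm of the matrix with blocks $g^{\ell(i,j)}M_{ij}$. This norm is submultiplicative. If $|\alpha_i-\alpha_j|\le\ell(i,j)$ for all $i,j$, then

$$
\|\xi_j\|\le g^{\alpha_j}\ \ \forall j\quad\Longrightarrow\quad\|(M\xi)_i\|\le\|M\|_g\,g^{\alpha_i}\ \ \forall i. \tag{1}
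$$

### B. Problem Statement

A *network* consists of a finite, connected, undirected graph with at least two nodes, and the dynamics

$$
\begin{aligned}
x_i[k+1]&=(Ax[k])_i+\sigma_i[k]B_iu_i[k]+(1-\sigma_i[k])d_i[k]+w_i[k],\\
y_i[k]&=x_i[k]+v_i[k],
\end{aligned}\tag{2}
$$

where $A$ has range $1$. We set $B:=\operatorname{diag}(B_i)$. The noises satisfy $\|w[k]\|,\|v[k]\|\le\epsilon$, with $\epsilon>0$, and the drivers' inputs satisfy $\|d[k]\|\le\bar d$.

Given $\bar s\ge1$ and $\varepsilon_s\in(0,1)$, we assume that $\|x[0]\|\le\bar s$ and $\bar d\le\bar s$. Each node has a prescribed polytopic hands-off region with $\mathcal B_1\subseteq\mathcal S_i\subseteq\mathcal B_{\bar s}$. The designer selects inner sets with $\mathcal B_\epsilon\subseteq\Omega_i\subseteq\varepsilon_s\mathcal S_i$. Every node then applies the switching rule of [2] to its own measurement, starting from $\sigma_i[-1]=0$:

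$$
\sigma_i[k]=\begin{cases}1,&y_i[k]\notin\mathcal S_i\ominus\mathcal B_\epsilon,\\ 0,&y_i[k]\in\Omega_i\ominus\mathcal B_\epsilon,\\ \sigma_i[k-1],&\text{otherwise.}\end{cases}\tag{3}
$$

A node is *active* when $\sigma_i=1$, and we set $u_i=0$ otherwise. For all admissible initial states and disturbances, we require that:

i) $\|x[k]\|\le R$ and $\|u[k]\|\le R$ for all $k$;

ii) no node is active for more than $T_{\max}$ consecutive instants;

iii) $\sigma_i[k]=0$ implies $x_i[k]\in\mathcal S_i$.

Point iii) follows directly from (3). We study i) and ii) over a *family* of networks. A *constant* is a number that is the same for all members of the family. The following assumption is in force throughout.

**Assumption II.1.** The node degrees, the dimensions of $x_i$ and $u_i$, and the norms $\|A\|$ and $\|B\|$ are bounded by constants.

We compare a weak property with a strong one.

- The family is *scalably safe* if, for some $\bar s$, $\varepsilon_s$, $\bar d$, $\epsilon$ and $R$, each network admits regions, inner sets and a causal deterministic control law ensuring i). The law may use the exact state of the whole network.
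- The family is *scalably hands-off controllable* if, for all $\bar s$ and $\varepsilon_s$, there are constants $\epsilon_0>0$, $R$, $T_{\max}$ and $r_c$ with the following property. For every network, all regions, all $\bar d\le\bar s$ and all $\epsilon\le\epsilon_0$, there are inner sets and a law of communication radius $r_c$ ensuring i)–iii).

In a law of communication radius $r_c$, each node computes its command and updates its memory from the time $k$ and from the measurements and memories of the nodes within distance $r_c$. Inactive nodes continue to measure and communicate.

The positive results also need each actuator to influence each node at the earliest time that the graph allows.

**Assumption II.2 (nondegeneracy).** For every $t\in\mathbb N$, there is a constant $\beta_t>0$ such that $\|(A^t)_{ij}B_j\|\ge\beta_t$ whenever $\ell(i,j)=t$.

**Remark II.1.** Suppose that the blocks attached to nodes and edges are drawn from a finite list of matrices. Then Assumption II.2 holds for almost all values of their entries. Indeed, for each $t$, the blocks in question range over finitely many polynomial matrices, and none of these vanishes when all entries equal $1$.

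Finally, let $V(t)$ be the largest number of nodes in a ball of radius $t$ in the family. The family has *subexponential growth* if $V(t)^{1/t}\to1$. Platoons and grids of fixed dimension are examples.

## III. Main Results

### A. Theoretical Aspects

To a sequence of gains $F_t$, associate the responses

$$
\Phi_0=I,\qquad\Phi_{t+1}=A\Phi_t+BF_t. \tag{4}
$$

Let $G_t$ have the blocks $(A^t)_{ij}$ for $\ell(i,j)=t$, and zero blocks elsewhere. Each such block is a sum of products of couplings along shortest paths. Consider the following conditions.

**C1)** *Cone condition.* There are constants $t_0\ge1$, $\mu$ and $\vartheta_0<1$ such that each network admits $F_0,\dots,F_{t_0-1}$, with $F_t$ of range $t$, satisfying $\|F_t\|\le\mu$ and $\|\Phi_{t_0}\|\le\vartheta_0$.

**C2)** *Shortest-path condition.* There are constants $t_0\ge1$ and $\gamma<1$ such that $\|G_{t_0}\|\le\gamma$.

**C3)** *Localizability* (cf. [6]). There are constants $t_0$, $r_0$ and $\mu$ such that each network admits $F_0,\dots,F_{t_0-1}$ of range $r_0$ satisfying $\|F_t\|\le\mu$ and $\Phi_{t_0}=0$.

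The first result applies to every network, degenerate or not.

**Theorem III.1.** *Suppose that some causal law ensures i) for a network of type (2)–(3). Then:*

*a) $\big\|\sum_{t\ge0}G_t\big\|\le R/\epsilon$, and $\|G_t\|\le(R/\epsilon)^2/(t+1)$ for all $t\in\mathbb N$;*

*b) there are matrices $F_t$ of range $t$, for $t\in\mathbb N$, such that all entries of $F_t$ and $\Phi_t$ have modulus at most $(R/\epsilon)(1+\epsilon/R)^{-t}$.*

*Proof.* Deferred to the appendix. ∎

The converse is harder. The gains in C1) need actuators that may be switched off, and every actuator that is switched on must be switched off again in bounded time.

**Theorem III.2.** *Let Assumption II.2 hold, together with either C1) or both C2) and C3). Then:*

*a) the family is scalably hands-off controllable;*

*b) for all $\bar s$ and $\varepsilon_s$, there are positive constants $\epsilon_0,R,r_c,c,c'$ such that, whenever $\bar d\le\epsilon\le\epsilon_0$, suitable inner sets and a law of communication radius $r_c$ ensure i)–iii) with $T_{\max}\le c'\log(1/\epsilon)$, and every deactivation starts a run of at least $c\log(1/\epsilon)$ inactive instants;*

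*c) under C2) and C3), the bound $T_{\max}$ in b) can be taken independent of $\epsilon$, so each node is active for a long-run fraction $O(1/\log(1/\epsilon))$ of the time.*

*Proof.* Deferred to the appendix. ∎

Together, the two theorems give the characterization.

**Corollary III.1.** *Let Assumption II.2 hold.*

*a) For a family of subexponential growth, scalable safety, C1) and scalable hands-off controllability are equivalent.*

*b) For a family of arbitrary growth that satisfies C3), scalable safety, C2) and scalable hands-off controllability are equivalent.*

*Proof.* Scalable safety implies C2) by Theorem III.1a). In Theorem III.1b), both $F_t$ and $\Phi_t$ have range $t$. Their norms are therefore at most $\bar nV(t)(R/\epsilon)(1+\epsilon/R)^{-t}$, where $\bar n$ bounds the node dimensions. Under subexponential growth this tends to zero, which gives C1). Theorem III.2a) then yields scalable hands-off controllability in both cases, and this property implies scalable safety. ∎

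For homogeneous lattices, C1) can be read off from a single node. Consider the family of tori $(\mathbb Z/N\mathbb Z)^D$, with $D$ fixed and $N\ge3$. Let $x_i\in\mathbb R^n$, $B_i=B_0$ and

$$
(Ax)_i=A_0x_i+\sum_{l=1}^D\big(A_l^+x_{i-e_l}+A_l^-x_{i+e_l}\big), \tag{5}
$$

where $e_l$ is the $l$-th unit vector. Define $A(\zeta):=A_0+\sum_l(\zeta_lA_l^++\zeta_l^{-1}A_l^-)$.

**Theorem III.3.** *The family (5) satisfies C1) if and only if both of the following hold:*

*H1) $\operatorname{rank}\begin{bmatrix}zI-A(\zeta)&B_0\end{bmatrix}=n$ for all $z\in\mathbb C$ and $\zeta\in(\mathbb C\setminus\{0\})^D$ such that $|z|\ge\max_l\max\{|\zeta_l|,|\zeta_l|^{-1}\}$;*

*H2) $\sum_l\theta_lA_l^{s_l}$ is a Schur matrix for all signs $s_l\in\{+,-\}$ and all complex $\theta_l$ with $|\theta_l|\le1$.*

*Proof.* Deferred to the appendix. ∎

**Remark III.1.** The classical stabilizability test for spatially invariant plants [10], [11] is the part of H1) in which all $|\zeta_l|=1$. With independent triggers, an uncontrollable mode with an exponential spatial profile also matters, as soon as it grows at least as fast in time as it does in space.

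### B. Synthesis Procedure

A trigger starts a wave of activations that travels slightly more slowly than the light cone. Nodes at its leading edge wake up the nodes ahead through the physical coupling. Nodes inside the wave damp the state, and nodes further behind are released.

*Inner sets.* By Assumption II.2 with $t=0$, there are a row $\phi_i$ of the identity matrix and a uniformly bounded vector $b_i$ such that $\phi_iB_ib_i=1$. Set $\omega:=(\|A\|+3)\epsilon$ and

$$
\Omega_i:=\{x\in\mathcal B_{\varepsilon_s}:|\phi_ix|\le\omega\}. \tag{6}
$$

This set is thin in a direction that the node controls in one step. An active node can therefore avoid it by a correction of size $O(\epsilon)$.

*Frames.* The appendix provides constants $g\ge2$, $T\ge2$, $r\ge1$ and $\vartheta\in[0,1/8]$, and uniformly bounded gains $F_0,\dots,F_{T-1}$ of range $r$, such that $\Phi:=\Phi_T$ has range $T$ and

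$$
\|\Phi\|\le\vartheta,\qquad\|\Phi\|_g\le\tfrac18g^{T-1},\qquad\|A^{T-1}(I-J)A\|_g\le\tfrac18g^{T-1}. \tag{7}
$$

Here $J$ is any block-diagonal matrix whose $i$-th block is $0$ or $B_ib_i\phi_i$. Frame $f\in\mathbb N$ consists of the instants $fT,\dots,fT+T-1$.

*Waves.* Each node holds a wave counter $q_i$, initially $1$. Each wave $q\ge1$ has a set of *sources*, which are pairs $(j,f')$ of a node and a frame. These sets are initially empty. The *age* of node $i$ in wave $q$ is

$$
\alpha_i^q[f]:=\max\big\{(T-1)(f-f')-\ell(i,j):\ (j,f')\text{ is a source of }q,\ f'\le f\big\}, \tag{8}
$$

with $\max\emptyset=-\infty$. Its *current age* is $\alpha_i:=\alpha_i^{q_i}$.

The algorithm has two versions. The *relief version* proves Theorem III.2a), and the *resting version* proves b) and c). The integers $\lambda$, $L$ and $\nu$ are fixed in the appendix. For the relief version, split the nodes into classes $\mathcal I_0$ and $\mathcal I_1$ by the parity of their distance to a fixed root. Every node then has a neighbour in the other class.

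---

**Algorithm 1.** At instant $fT$, form a plan $\bar u$ for frame $f$ by Steps 1–4, and apply it by Step 5.

1. **Ignition.** Each active node $j$ whose current age, computed from the sources of earlier frames, is below $-\lambda$ adds the source $(j,f)$ to wave $q_j$. The ages are then updated.

2. **Damping.** The *damping nodes* are those with $r\le\alpha_j\le L$ (resting version) or $r\le\alpha_j$ (relief version). Let $\Pi$ be the coordinate projection onto them, and plan $\bar u[fT+t]=F_t\Pi y[fT]$.

3. **Release.** In the resting version, release all nodes with $\alpha_i>L+r$, and increase their counters by one at the end of the frame. In the relief version, release nodes only when $f=m\nu$ with $m\in\mathbb N$, namely those of $\mathcal I_{m\bmod2}$ with $\alpha_i>L+r$. Replace the plan of each released node by $-b_i\phi_i(Ay[fT])_i$ at instant $fT$, and by zero afterwards.

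4. **Call.** Nodes with $\alpha_j=0$ are *callers*, and nodes with $-T<\alpha_i<0$ are *targets*. In the relief version, released nodes are also targets, and their neighbours in the other class are also callers. Each caller adds the pulse of Lemma A.1 to its plan at instant $fT$.

5. **Hold.** At each instant $k$ of the frame, every active node applies $u_i[k]=\bar u_i[k]\pm2\omega b_i$. The sign is that of $\phi_i\big((Ay[k])_i+B_i\bar u_i[k]\big)$, with either choice at zero. Released nodes omit this correction at instant $fT$.

---

Three features of the construction deserve comment.

1) *Convexity:* For fixed $t_0$, condition C1) is a linear program. Under subexponential growth, Theorem III.1b) shows that, after enlarging $t_0$ and $\mu$, it can be solved one column at a time. Each column involves only a ball of radius $t_0$.

2) *Cost:* The switches obey (3), but activations are spread deliberately, and a wave eventually visits every node. In the relief version a hand-back lasts one instant. No longer rest can be guaranteed for arbitrary drivers, since a strong driver can leave $\mathcal S_i$ in one step. The constants have not been optimized.

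3) *Connections:* The recursion (4) is the response parametrization of [6]. The waves are modelled on the excitable media of Greenberg and Hastings [12], and the weights in (1) are in the spirit of Combes and Thomas [13]. The proof of Theorem III.1 adapts a Datko-type summation argument [14] and the familiar passage from robust invariance to contraction [15].

## IV. Worked Examples

*Coupled vehicles.* Place the vehicle of [2] at each node, with state matrix $\begin{bmatrix}1&T_s\\0&1\end{bmatrix}$ and input matrix $B_0=\begin{bmatrix}T_s^2/2&T_s\end{bmatrix}^\top$. Let each neighbour $j$ add $\kappa(x_j-x_i)$ to the acceleration of vehicle $i$, where $\kappa=\begin{bmatrix}k_p&k_s\end{bmatrix}$. Assume that $c:=\kappa B_0\neq0$.

Cancelling the coupling and applying local deadbeat feedback gives C3). If $\ell(i,j)=t\ge1$ and $\pi_{ij}$ is the number of shortest paths between $i$ and $j$, then

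$$
(A^t)_{ij}=\pi_{ij}\,c^{t-1}B_0\kappa,
$$

so Assumption II.2 holds. Let $\pi_t$ be the largest number of shortest paths of length $t$ ending at one node of the family. This sequence is submultiplicative, so $\pi_*:=\lim\pi_t^{1/t}$ exists and $\pi_t\ge\pi_*^t$. Moreover, $\sup\|G_t\|=\|B_0\kappa\|\,|c|^{t-1}\pi_t$ and $\|B_0\kappa\|\ge|c|$. By Corollary III.1b), the family is scalably hands-off controllable exactly when $|c|\pi_*<1$.

| Family | Exact condition, for $c\ne0$ |
|---|---|
| Platoons of all lengths | $\lvert c\rvert<1$ |
| All $D$-dimensional grids | $\lvert c\rvert<1/D$ |
| All trees of degree at most $\Delta$, with $\Delta\ge2$ | $\lvert c\rvert<1/(\Delta-1)$ |

For the value $T_s=0.1$ used in [2], we have $c=0.005k_p+0.1k_s$. If $|c|>1$, Theorem III.1a) forces $R/\epsilon$ to grow exponentially with the length of a platoon, for every controller.

*A ring that needs the full criterion.* Let $x_i=(p_i,s_i)$ and $0<c<1$, with nominal dynamics

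$$
p_i^+=a\,p_i+s_{i-1}-\tfrac52s_i+s_{i+1},\qquad s_i^+=u_i+c(s_{i-1}+s_{i+1}).
$$

Assumption II.2, C2) and H2) hold for every $a$. The operator acting on $s$ in the first equation has an inverse of norm at most $2$. With all actuators available, every state can thus be steered to zero in two steps with size-independent gain.

However, the matrix in H1) loses rank exactly at $z=a$ and $\zeta\in\{2,1/2\}$. The rings are therefore scalably hands-off controllable if and only if $|a|<2$. In particular, uniform controllability together with C2) is not sufficient.

*Failure of immediate hand-back.* Take scalar nodes on $D$-dimensional tori of even side, with $A_{ii}=0$, $B_i=1$ and coupling $c\in\big(\frac1{2D},\frac1D\big)$. This family is scalably hands-off controllable by Corollary III.1b). Suppose instead that each active node simply cancels its next state. Start without disturbances from a checkerboard pattern of zeros and ones. The zero nodes are inactive and the others have nothing to cancel, so all commands vanish. The state then grows as $(2Dc)^k$.

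## V. Conclusions and Future Work

For nondegenerate networks with bounded local data and subexponential growth, the cone condition decides whether independently triggered hands-off control scales at small noise. When it fails, no causal controller provides size-independent bounds. When it holds, a common clock and communication within a fixed radius suffice.

Sub-controllers that do not communicate at all are covered only by our negative results, and an exact criterion for them remains open. So do the cases of degenerate or one-directional coupling, and of non-localizable networks with exponential growth.

## APPENDIX

### Proof of Theorem III.1

Take $x[0]=0$ and $d=v=0$. By (3), a node whose state is zero is inactive.

To prove a), fix a node $i$, an integer $k^\star$ larger than the diameter, and a vector $\xi$ with $\|\xi\|\le\epsilon$. Set $w_j[k]=\xi_j$ for $k=k^\star-1-\ell(i,j)$, and $w_j[k]=0$ otherwise. Induction on $k$ gives

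$$
x_j[k]=0\ \text{ and }\ u_j[k]=0\qquad\text{whenever }k+\ell(i,j)<k^\star .
$$

For all other pairs $(j,k)$ with $k<k^\star$, the block $(A^{k^\star-1-k})_{ij}$ vanishes. Hence no command contributes to $x_i[k^\star]$, and $x_i[k^\star]=\big(\sum_tG_t\xi\big)_i$. Since $i$ and $\xi$ are arbitrary, $\Gamma:=\|\sum_tG_t\|\le R/\epsilon$.

If $\ell(i,j)=t$ and $0\le s\le t$, then $(A^t)_{ij}=(G_sG_{t-s})_{ij}$. Thus $(t+1)G_t$ is obtained from $\sum_{s=0}^tG_sG_{t-s}$ by setting some blocks to zero. The matrices $G_s$ have disjoint supports, so each has norm at most $\Gamma$, and their absolute sums along any fixed row add up to at most $\Gamma$. Therefore $(t+1)\|G_t\|\le\Gamma^2$.

To prove b), let $\mathbf e$ be a coordinate vector belonging to node $j$. Choose

$$
w[0]=\epsilon\,\mathbf e,\qquad w[k]=\frac\epsilon R\big(Ax[k]+Bu[k]\big)\quad(k\ge1).
$$

This disturbance is admissible by induction. Indeed, $u[k]$ does not depend on $w[k]$, and i) must also hold for the continuation $w[k]=0$, so $\|Ax[k]+Bu[k]\|\le R$.

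We have $x[1]=\epsilon\mathbf e$, and induction shows that $x_i[t+1]$ and $u_i[t+1]$ vanish for $\ell(i,j)>t$. With $\rho:=(1+\epsilon/R)^{-1}$, define the columns

$$
\Phi_t\mathbf e:=\epsilon^{-1}\rho^tx[t+1],\qquad F_t\mathbf e:=\epsilon^{-1}\rho^tu[t+1].
$$

They satisfy (4) and the stated bounds. Repeating this for every $\mathbf e$ completes the proof. ∎

### Proof of Theorem III.2

In this proof, constants may depend on the family, on $\bar s$ and on $\varepsilon_s$, but not on $\epsilon$. We take $\epsilon\le\varepsilon_s/4$ and use the convention $g^{-\infty}=0$.

**1) Construction of the frames.** Under C1), $\Phi_t$ has range $t$ and $\Phi_t-A^t$ has range $t-1$. Hence $\|G_{t_0}\|\le\|\Phi_{t_0}\|$, so C2) holds under either hypothesis. With its $t_0$ and $\gamma$,

$$
\|A^{t_0}\|_g\le g^{t_0}\big(\gamma+\|A\|^{t_0}/g\big).
$$

Fix $g\ge2$ so that the bracket is at most $(1+\gamma)/2$. By submultiplicativity, $g^{-t}\|A^t\|_g\to0$ uniformly over the family. Since $\|I-J\|_g=\|I-J\|$ is uniformly bounded, the last inequality in (7) holds for all large $T$.

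Under C1), extend the gains by $F_{mt_0+t}:=F_t\Phi_{t_0}^m$ for $0\le t<t_0$, which gives $\Phi_{mt_0}=\Phi_{t_0}^m$. Take $r=T=mt_0$, with $m$ large enough that also $\vartheta:=\vartheta_0^m\le1/(8g)$. Under C2) and C3), extend the gains of C3) by zeros, and take $r=\max\{r_0,1\}$ and $\vartheta=0$. In both cases (7) follows.

**2) Holding and calling.** If node $i$ is active at instant $k$, then

$$
\|y_i[k+1]-(Ay[k])_i-B_iu_i[k]\|\le\omega-\epsilon .
$$

Also, $\Omega_i\ominus\mathcal B_\epsilon=\{y:\|y\|\le\varepsilon_s-\epsilon,\ |\phi_iy|\le\omega-\epsilon\}$. This has three consequences.

- The correction in Step 5 gives $|\phi_iy_i[k+1]|>\omega$. An active node thus stays active until it is released.
- An active node released in frame $f$ is inactive at $fT+1$ if $\|x_i[fT+1]\|\le\varepsilon_s/2$.
- An inactive node stays inactive while $\|x_i\|\le\varepsilon_s/2$.

Call a plan *executable* if $\bar u_i[k]\ne0$ only at instants when node $i$ is active.

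**Lemma A.1.** *Suppose that each target $i$ lies at distance $t_i\in\{1,\dots,T-1\}$ from the set of callers. There are pulses bounded by a constant, and computable from data within a constant radius, such that if the plan is executable, then each target $i$ is active at instant $fT+t_i+1$.*

*Proof.* Let $\hat x[k+1]=A\hat x[k]+B\bar u[k]$, with $\hat x[fT]=y[fT]$. For an executable plan, $x-\hat x$ is generated only by the noises, the drivers and the holding corrections. Its norm up to instant $(f+1)T$ is therefore at most a constant $\kappa_0$, whatever the pulses. By iii), it suffices to ensure

$$
\|\hat x_i[fT+t_i+1]\|>\bar s+\kappa_0. \tag{9}
$$

Colour the nodes with a bounded number of ordered colours, so that distinct nodes within distance $2T$ have different colours. The only pulses that enter (9) are those of callers at distance exactly $t_i$ from $i$, and these callers have distinct colours. Assign $i$ to the one with the highest colour, and let the callers choose in increasing order of colour.

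When caller $j$ chooses its pulse $\psi$, the predicted state of each of its at most $V(T)$ targets is a known vector plus $(A^{t_i})_{ij}B_j\psi$. By Assumptions II.1 and II.2, this matrix has an entry of modulus at least a constant $\beta>0$. Let each coordinate of $\psi$ range over

$$
\frac{3(\bar s+\kappa_0)}\beta\,\{0,1,\dots,V(T)\}.
$$

Two grid points that differ only in the coordinate multiplying that entry cannot both violate (9). Each target thus excludes at most a fraction $1/(V(T)+1)$ of the grid, so some point works for all targets of $j$. There are boundedly many colours, and each choice uses data within a bounded radius. ∎

**3) Estimates over one frame.** Write $X[f]:=x[fT]$, and suppose that the plan is executable. We will use the identity

$$
X[f+1]=\Phi\Pi X[f]+A^{T-1}(I-J)A(I-\Pi)X[f]+p+e,\qquad\|p\|\le P,\quad\|e\|\le c_e\epsilon, \tag{10}
$$

with constants $P,c_e\ge1$. It follows from (2) and (4) in each of the following two situations.

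- *Resting version,* with $\bar d\le\epsilon$, provided that no released node is within distance $r$ of a damping node. Here $J$ has the block $B_ib_i\phi_i$ at each released node, so $JA\Pi=0$. The term $p$ is the effect of the pulses, and vanishes at distance $T$ or more from the callers. The term $e$ collects the noises, the drivers and the holding corrections.
- *Relief version,* provided that $\|X_j[f]\|\le1$ within distance $r$ of the released nodes. Here $J=0$. The term $p$ collects the pulses, the drivers and the changes of plan in Step 3, while $e$ collects the noises and the holding corrections.

There is also a constant $c_x\ge1$ such that

$$
\|x_i[fT+t]\|\le c_x\Big(\epsilon+\max_{\ell(i,j)\le T+r}\|X_j[f]\|\Big). \tag{11}
$$

In the resting version, this holds for $1\le t\le T$ at every node with no caller within distance $T$. In both versions, it holds for $t=1$ at every released node. None of $P$, $c_e$, $c_x$ depends on $\lambda$, $L$ or $\nu$.

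**4) Choice of the parameters.** Choose an integer $\lambda\ge T$ with $8c_xPg^{T+r-\lambda}\le\varepsilon_s$, and set

$$
Q:=2g^\lambda(g^T\bar s+P+1),\qquad a:=r+2T,\qquad H:=Qg^a .
$$

Define $h(\alpha):=H$ for $\alpha\le a$, and $h(\alpha):=H\vartheta^{\lceil(\alpha-a)/(2T)\rceil}$ for $\alpha>a$. This function is nonincreasing, and $\vartheta h(\alpha-2T)=h(\alpha)$ for $\alpha>a$.

Put $\delta:=2c_e\epsilon$ in the resting version, and $\delta:=\varepsilon_s/(8c_x)$ in the relief version. For small $\epsilon_0$, both choices satisfy $2c_e\epsilon\le\delta\le1/3$. Let $L$ be the least integer with $h(L-T)\le\delta$. Then $L>a+T$.

In the relief version, choose $\nu\ge2$ with $2P\,8^{1-\nu}\le\delta$. In the resting version, let $\Lambda$ be the largest integer with

$$
16c_x\delta\,g^{\Lambda-L+T+r}\le\varepsilon_s .
$$

Then $\Lambda-L=\log_g(1/\epsilon)+O(1)$. We take $\epsilon_0$ so small that

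$$
\Lambda\ge L+r+\lambda+3T. \tag{12}
$$

**5) Properties of the ages.** The following facts come from (8).

- In each wave, the ages are either all $-\infty$, or are integers with $|\alpha_i^q-\alpha_j^q|\le\ell(i,j)$.
- We have $\alpha_i^q[f+1]\ge\alpha_i^q[f]+T-1$. Equality holds if $\alpha_i^q[f+1]>0$, or if $\alpha_i^q[f+1]=0$ and $(i,f+1)$ is not a source of wave $q$.
- If $-\infty<\alpha_i^q<0$, then the nearest node of age $0$ in wave $q$ is at distance $-\alpha_i^q$. Such a node lies on a shortest path from $i$ to a maximizing source.

After ignition, every active node has current age at least $-\lambda$.

**6) The resting version.** We prove by induction that the following hold after ignition in every frame, for all $i$ and $q$:

W1) $\alpha_i^{q+1}\le\alpha_i^q-\Lambda$;

W2) every node of nonnegative current age is active;

W3) $\|X_i\|\le Qg^{\alpha_i^q}$ if $\alpha_i^q\ge-\lambda$;

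W4) $\|X_i\|\le h(\alpha_i^q)+\delta+\delta g^{\alpha_i^q-L}+2Pg^{\alpha_i^{q+1}}$ if $\alpha_i^q\ge0$.

In frame $0$, only the first wave can have sources. All ages are nonpositive, the nodes of age $0$ are sources, and $\|X[0]\|\le\bar s\le Qg^{-\lambda}$. Hence W1)–W4) hold. Assume that they hold up to frame $f$.

*Counters.* In all frames up to $f+1$,

$$
q_i=\min\{q:\alpha_i^q<L+r+T\}. \tag{13}
$$

This is true initially. The current age of a node reaches $L+r+T$ in the next frame exactly when the node is released. In that case, W1) and (12) show that its age in the following wave is below $-\lambda$ at the release, and hence at most $0$ one frame later. This proves (13) by induction. By W1) and (12), it follows that in frame $f$,

$$
-T\le\alpha_i^q<L+r+T\quad\Longrightarrow\quad q_i=q. \tag{14}
$$

*Executability.* Callers and released nodes are active by W2). A node within distance $r$ of a damping node of wave $q$ has $0\le\alpha_i^q\le L+r$. By (14) and W2), it is active and is not released, so it stays active throughout the frame. Thus the plan is executable and (10) applies. By (14) and part 5), every target has a caller within distance $T-1$, so Lemma A.1 applies as well.

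*Rest after a release.* Suppose that in frame $f$,

$$
L+r<\alpha_i^q\le\Lambda\qquad\text{and}\qquad\alpha_i^{q+1}<-\lambda. \tag{15}
$$

By W1), the age of $i$ exceeds $T$ in all waves up to $q$, and is below $-T$ in all later waves. Hence no caller lies within distance $T$. For $\ell(i,j)\le T+r$ we have $\alpha_j^q>L-T$, so W4) gives

$$
\epsilon+\|X_j\|\le4\delta g^{\Lambda-L+T+r}+2Pg^{T+r-\lambda}\le\frac{\varepsilon_s}{2c_x}.
$$

By (11), $\|x_i[fT+t]\|\le\varepsilon_s/2$ for $1\le t\le T$. The same argument applies in earlier frames.

A node satisfies (15) in the frame in which it is released from wave $q$, by (12), (13) and W1). It therefore becomes inactive. Since ages increase, it is still inactive at the start of the next frame for as long as (15) holds.

*Proof of W1) in frame $f+1$.* The contribution of earlier sources preserves W1). Let $(j,f+1)$ be a new source of wave $q+1$. Node $j$ has been released from wave $q$, is active at $(f+1)T$, and has $\alpha_j^{q+1}[f]<-\lambda$. The preceding paragraph forces $\alpha_j^q[f]>\Lambda$. Thus $-\ell(i,j)\le\alpha_i^q[f+1]-\Lambda$ for all $i$, as required.

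*Proof of W2).* Let $q$ be the current wave of $i$ in frame $f+1$, with $\alpha_i^q[f+1]\ge0$. If $i$ is a new source, it is active. Otherwise $-T<\alpha_i^q[f]\le L+r$. By (14), in frame $f$ it was either a target, or active and not released. In both cases it is active at $(f+1)T$.

*Proof of W3).* Let $\alpha:=\alpha_i^q[f+1]\ge-\lambda$, and consider a node $j$ with $\ell(i,j)\le T$. If $\alpha_j^q[f]\ge-\lambda$, then W3) bounds $X_j[f]$.

Otherwise, $q$ is the current wave of $j$ in frame $f$. For $q=1$, this follows from (13). For $q>1$, W1) in frame $f+1$ and (12) give $\alpha_j^{q-1}[f+1]\ge L+r+2T$. Hence $\alpha_j^{q-1}[f]\ge L+r+T$, and (13) applies again. Node $j$ thus has current age below $-\lambda$, so it is inactive and $\|X_j[f]\|\le\bar s$.

In either case, $\|X_j[f]\|\le Qg^{\alpha_j^q[f]}+\bar s$. Both matrices in (10) have range $T$. Splitting $X_j[f]$ according to the two terms of this bound, and using (1) and (7), we get

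$$
\|X_i[f+1]\|\le\tfrac14Qg^\alpha+\tfrac14g^{T-1}\bar s+P+1\le Qg^\alpha .
$$

*Proof of W4).* Write $\alpha:=\alpha_i^q[f+1]$ and $\alpha':=\alpha_i^{q+1}[f+1]$. For $0\le\alpha\le a$, the claim follows from W3).

Let $\alpha>a$. Every node $j$ within distance $T$ has $\alpha_j^q[f]>\alpha-2T>r$. If such a node is not damping, then $\alpha_j^q[f]>L$ by (14). In that case, the first three terms of its bound W4) add up to at most $3\delta g^{\alpha_j^q[f]-L}$.

A caller within distance $T-1$ of $i$ must belong to a wave later than $q$, which forces $\alpha'\ge0$. Hence $\|p_i\|\le Pg^{\alpha'}$. Bounding the four terms of (10) in order gives

$$
\begin{aligned}
\|X_i[f+1]\|\le{}&\Big[\vartheta h(\alpha-2T)+\tfrac18\delta+\tfrac18\delta g^{\alpha-L}+\tfrac14Pg^{\alpha'}\Big]\\
&+\Big[\tfrac38\delta g^{\alpha-L}+\tfrac14Pg^{\alpha'}\Big]+Pg^{\alpha'}+\tfrac12\delta .
\end{aligned}
$$

This implies W4) and closes the induction.

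*Consequences.* At the start of a frame, each node is either inactive or has current age in $[-\lambda,L+r+T)$. By W1), W3) and W4),

$$
\|X[f]\|\le H+1+g^{r+T}+2P .
$$

This is a constant. States and commands within a frame are then also bounded by a constant, which proves i).

An active node has current age at least $-\lambda$ at the next frame start, and this age grows by at least $T-1$ per frame until its release. Hence $T_{\max}=O(L)$. We have $L=O(\log(1/\epsilon))$ in general, and $L=a+T+1$ when $\vartheta=0$.

Every deactivation results from a release, at an age below $L+r+T$. By W1), condition (15) persists while $\alpha_i^q<\Lambda-\lambda$, and this age grows by exactly $T-1$ per frame. The node therefore rests for at least $\Lambda-L-\lambda-r-T$ instants. After reducing $\epsilon_0$, this is at least $\frac12\log_g(1/\epsilon)$. These are the bounds claimed in b) and c).

**7) The relief version.** There is now only one wave. We prove W2), W3) and, in place of W4),

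$$
\|X_i[f]\|\le h(\alpha_i)+\delta+2P\,8^{-s}\quad\text{if }\alpha_i\ge0,\qquad s:=(f-1)\bmod\nu. \tag{16}
$$

These hold in frame $0$ as before. Assume that they hold in frame $f$.

Every node with a nonzero plan has nonnegative age, and is therefore active. Nodes that are not released stay active, and released nodes have zero plan after instant $fT$. The plan is thus executable.

If some node is released, then $s=\nu-1$. By (16), $\|X_j[f]\|\le3\delta\le1$ within distance $T+r$ of each released node $i$. Hence (10) applies, and (11) gives $\|x_i[fT+1]\|\le4c_x\delta=\varepsilon_s/2$. Node $i$ is therefore inactive at $fT+1$. It has a neighbouring caller, so Lemma A.1 makes it active again at $fT+2\le(f+1)T$.

The other targets are activated as in part 6), so W2) holds in frame $f+1$. The proof of W3) is the case $q=1$ above.

For (16), let $\alpha:=\alpha_i[f+1]$. If $0\le\alpha\le a$, use W3). If $\alpha>a$, all nodes within distance $T$ of $i$ are damping nodes, so

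$$
\|X_i[f+1]\|\le h(\alpha)+\tfrac18\delta+2P\,8^{-s-1}+\|p_i\|+\tfrac12\delta .
$$

If $\nu$ does not divide $f$, these nodes are active throughout the frame and none is a caller. Then $p_i=0$, and the next value of $s$ is $s+1$. If $\nu$ divides $f$, the next value of $s$ is $0$, and $2P\,8^{-s-1}+\|p_i\|\le2P$. Hence (16) holds in frame $f+1$.

It follows that $\|X[f]\|\le H+1+2P$, which gives i). An active node reaches an age above $L+r$ within a constant number of frames, and is then released once every $2\nu$ frames. Since $L$ and $\nu$ are constants in this version, ii) holds with a constant $T_{\max}$.

**8) Locality.** Each node stores its counter and, when it is nonnegative, its current age. By part 5) and (14), a negative age is minus the distance to the nearest node whose current age in that wave is $0$. The algorithm never needs the value of an age below $-\lambda$. All required ages can therefore be found from the stored data and the new sources within distance $\lambda+T$. Damping, release and holding use measurements within distance $r$, and the pulses are local by Lemma A.1. The communication radius is thus a constant. ∎

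### Proof of Theorem III.3

We use the Banach-algebra approach to spatially invariant systems [10], applied to the cone

$$
\mathcal K:=\Big\{(t,j)\in\mathbb N\times\mathbb Z^D:\textstyle\sum_l|j_l|\le t\Big\}.
$$

The absolutely summable complex functions on $\mathcal K$ form a commutative unital Banach algebra $\mathfrak A$ under convolution. In such an algebra, characters have norm one, and every proper ideal lies in the kernel of a character [16, Chapters 10 and 11].

The algebra is generated by the unit masses $\tau$ at $(1,0)$ and $\eta_l^\pm$ at $(1,\pm e_l)$, which satisfy $\eta_l^+\eta_l^-=\tau^2$. A character $\chi$ therefore has one of two forms.

- If $\chi(\tau)=1/z\ne0$, then $\chi(\eta_l^\pm)=\zeta_l^{\pm1}/z$, with $(z,\zeta)$ as in H1).
- If $\chi(\tau)=0$, there are signs $s_l$ such that $\chi(\eta_l^{-s_l})=0$ and $\chi(\eta_l^{s_l})=\theta_l$, with $|\theta_l|\le1$.

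All these values occur. The first form comes from the bounded multiplicative function $z^{-t}\prod_l\zeta_l^{j_l}$ on $\mathcal K$. The second comes from the function equal to $\prod_l\theta_l^{|j_l|}$ on the face $\sum_ls_lj_l=t$, and to zero elsewhere.

Define the following matrix over $\mathfrak A$:

$$
\mathbf M:=\begin{bmatrix}I-\tau A_0-\sum_l(\eta_l^+A_l^++\eta_l^-A_l^-)&\ \ -\tau B_0\end{bmatrix}.
$$

By rescaling $\theta$, condition H2) is equivalent to the invertibility of all matrices $I-\sum_l\theta_lA_l^{s_l}$ with $|\theta_l|\le1$. Thus H1) and H2) say exactly that $\chi(\mathbf M)$ has full row rank for every $\chi$.

Suppose that this holds. The $n\times n$ minors of $\mathbf M$ then generate the unit ideal, so Cramer's rule provides a right inverse of $\mathbf M$ over $\mathfrak A$. Taking real parts, we may assume that it is real. The time-$t$ coefficients of its two blocks are convolution kernels $\Phi_t$ and $F_t$ of range $t$. They satisfy (4), and their absolute sums tend to zero. Wrapping these kernels around a torus preserves (4), and increases neither their ranges nor their absolute sums. This proves C1).

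Conversely, assume C1) and take a torus with $N>2t_0$. Averaging the matrices $F_t$ and $\Phi_t$ over all translations preserves (4), the ranges and the norm bounds. The averages are convolutions. Since $N>2t_0$, their kernels lift to $\mathbb Z^D$ and satisfy (4) there.

Let $\mathbf N$ be the matrix over $\mathfrak A$ that stacks the kernels $\Phi_t$ and $F_t$ at the times $t<t_0$. Let $\mathbf E$ be the kernel $\Phi_{t_0}$ placed at time $t_0$. Then $\mathbf M\mathbf N=I-\mathbf E$. For every character, $\|\chi(\mathbf E)\|\le\|\Phi_{t_0}\|<1$, so $\chi(\mathbf M)$ has full row rank. ∎
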